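\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gte}{\boldsymbol{\theta}}
\newcommand{\gmu}{\boldsymbol{\mu}}
\newcommand{\gX}{\mathbf{X}}
\newcommand{\gx}{\mathbf{x}}
\newcommand{\gS}{\mathbf{S}}
\newcommand{\gs}{\mathbf{s}}
\newcommand{\gY}{\mathbf{Y}}
\newcommand{\gG}{\mathbf{G}}
\newcommand{\gV}{\mathbf{V}}
\newcommand{\gB}{\mathbf{B}}
\newcommand{\gz}{\mathbf{z}}
\newcommand{\gr}{\mathbf{r}}
\newcommand{\gu}{\mathbf{u}}
\newcommand{\gv}{\mathbf{v}}
\newcommand{\gw}{\mathbf{w}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\st}{\hfill$\diamond$\par\medskip}

\begin{document}

\begin{center}
{\bf\Large A short proof of the asymptotic normality of\\[1mm] fiducial distributions in exponential families}

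\vspace{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}. Veronese and Melilli showed that the step-by-step fiducial distribution for the mean of a multivariate natural exponential family has a normal limit, the same for every ordering of the components. We give a short, self-contained proof under the same assumptions. The fiducial density is a product of conditional covariances, and exponential tilting gives the limit of each factor. The argument yields almost sure convergence in total variation.

\medskip
\noindent{\bf Keywords:} exponential tilting, importance ordering, natural exponential family, Scheff\'e's lemma, total variation.

\section{Introduction}

A \emph{fiducial distribution} (FD) describes the uncertainty about a parameter without using a prior; Schweder \& Hjort (2016) and Hannig et al.\ (2016) survey the modern theory. For a real statistic $S$ that is stochastically increasing in a real parameter $\theta$, Fisher (1930) takes $\theta\mapsto\Prob_\theta(S>s)$ as the distribution function of $\theta$. Following examples in Fisher (1973), Veronese \& Melilli (2016a) treat a vector parameter by applying this rule to successive conditional distributions. In a finite sample the result depends on the order of the steps.

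Theorem 2 of Veronese \& Melilli (2016b), henceforth V\&M, states that in a regular \emph{natural exponential family} (NEF) this dependence disappears in the limit, and that the FD of the mean is asymptotically normal. It extends a univariate result of Veronese \& Melilli (2015), and it is the subject of this note.\footnote{Theorem 1 of V\&M, an expansion for a real parameter, is independent of it. As printed in the arXiv version, that expansion fails in the exponential model of their Example 1. At $z=0$ it gives $1/2+(2/3)(2\pi n)^{-1/2}+O(n^{-1})$. The exact value is the probability that a gamma variable with shape $n$ exceeds its mean, which is $1/2-(1/3)(2\pi n)^{-1/2}+O(n^{-1})$.} The proof in V\&M is the only one we know. It quotes the conditional limit theorem of Steck (1957) for triangular arrays, uses mixed parameterizations to construct asymptotically independent auxiliary parameters, and returns to the mean by the delta method and a matrix factorization. For \emph{generalized} FDs, which are defined differently, normal limits are due to Sonderegger \& Hannig (2014) and Borgert \& Hannig (2024). The latter obtain convergence in total variation, in probability, under assumptions that include convergence of a Jacobian factor, a tail condition and the existence of suitable tests.

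In Section 2.1 we recall the definition and write the fiducial density as a product of covariances. In Section 2.2 we state the theorem, extend it to two variants of the FD used for discrete data, and explain the idea of the proof and the origin of its ingredients. The proofs are in the Appendix. They quote no conditional or local limit theorem, introduce no auxiliary parameters and need no estimate of the fiducial tails.

\section{Asymptotic normality: the multidimensional exponential family}

\subsection{The fiducial density as a product of covariances}

Let $\gX_1,\gX_2,\ldots$ be i.i.d.\ with law $P_{\gte}$ and density $\exp\{\gte\cdot\gx-M(\gte)\}$ with respect to a measure on $\R^d$ that is not concentrated on a hyperplane. The family is regular, that is, the convex natural parameter space $\Theta$ is open. Then $M$ is smooth, and the mean $\gmu=\nabla M(\gte)$ is a diffeomorphism of $\Theta$ onto an open set. Its Jacobian matrix is the positive definite covariance matrix $\gV(\gmu)$; see Brown (1986, Ch.\ 1--3). Put $\gS=\sum_{i=1}^n\gX_i=n\bar\gX$, with observed value $\gs=n\bar\gx$. The subscript $[k]$ selects the first $k$ components of a vector, and $\phi(\cdot\,;\mathbf m,\boldsymbol\Sigma)$ is the N$(\mathbf m,\boldsymbol\Sigma)$ density.

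The $k$-th step of the construction uses
\[
H_k(\gte)=\Prob_{\gte}(S_k>s_k\mid \gS_{[k-1]}=\gs_{[k-1]}),\qquad k=1,\ldots,d,
\]
with no conditioning when $k=1$. The conditional law of $S_k$ is free of $\theta_1,\ldots,\theta_{k-1}$, and is a real NEF in $\theta_k$ when $\theta_{k+1},\ldots,\theta_d$ are fixed. Differentiation under the integral sign therefore gives
\[
\frac{\partial H_k}{\partial\theta_k}=\Cov_{\gte}\bigl(S_k,\,1\{S_k>s_k\}\mid \gS_{[k-1]}=\gs_{[k-1]}\bigr)\ge 0 .
\]
The fiducial density of $\gte$ is by definition $\prod_k\partial H_k/\partial\theta_k$. Hence that of $\gmu$ is
\begin{equation}\label{fd}
h_{\gs}(\gmu)=\frac1{\det\gV(\gmu)}\prod_{k=1}^d\Cov_{\gte(\gmu)}\bigl(S_k,\,1\{S_k>s_k\}\mid \gS_{[k-1]}=\gs_{[k-1]}\bigr),
\end{equation}
extended by zero outside $\gmu(\Theta)$. The FDs for the other orderings are obtained by permuting the coordinates. Four remarks make the definition precise.

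\smallskip\noindent
i) V\&M allow any smooth parameterization in which the Jacobian matrix of $(H_1,\ldots,H_d)$ is triangular. Their density is the absolute value of the product of its diagonal entries, that is, of its determinant. By the change of variables formula, all these choices induce the density \eqref{fd} on $\gmu$.

\smallskip\noindent
ii) Each $H_k$ is nondecreasing in $\theta_k$ and takes values in $[0,1]$. Integrating over $\theta_1,\ldots,\theta_d$ in this order shows that $\int h_{\gs}\le1$. The boundary conditions in the definition of V\&M give equality, but we use only the inequality.

\smallskip\noindent
iii) In the continuous case, densities of sums are defined at every point by convolution, and marginal densities by integration. The two operations commute by Tonelli's theorem. Almost surely, the density of $\gS_{[k-1]}$ at the observed point is positive and finite for all rational $\gte\in\Theta$, and hence for all $\gte\in\Theta$ by convexity of Laplace transforms. This fixes the conditional laws above.

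\smallskip\noindent
iv) In the lattice case, let $\Lambda_j$ be the group generated by the differences of the possible values of $(\gX_1)_{[j]}$. Then $\Lambda_j=\gB_j\Z^j$ for an invertible matrix $\gB_j$. This is clear for data in $\Z^d$. For an oblique lattice it holds for every ordering for which the FD exists, and only such orderings are considered. Indeed, existence requires that $S_k$ is not a function of $\gS_{[k-1]}$, so each projection $\Lambda_k\to\Lambda_{k-1}$ has a nonzero kernel and lowers the rank. Thus $\Lambda_j$ has rank at most $j$, and it spans $\R^j$.

\subsection{A normal approximation in total variation}

\begin{thm}\label{main}
Let $\gX_1,\gX_2,\ldots$ be i.i.d.\ from a member $P_{\gte_0}$ of a regular NEF on $\R^d$. Suppose that $P_{\gte_0}$ has a bounded Lebesgue density or is supported by a lattice. Then, almost surely and for every ordering of the components,
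\begin{equation}\label{tv}
\int_{\R^d}\bigl|h_{\gs}(\gmu)-\phi(\gmu;\bar\gx,\gV(\bar\gx)/n)\bigr|\,d\gmu\longrightarrow0 .
\end{equation}
In particular, the FD of $\gmu$ is asymptotically {\rm N}$(\bar\gx,\gV(\bar\gx)/n)$, and the total variation distance between the FDs for any two orderings tends to zero.
\end{thm}

This contains Theorem 2 of V\&M, where the convergence is in distribution. For discrete data, Veronese \& Melilli (2016a, Sec.\ 3.2) also consider the \emph{left} density $h^\ell_{\gs}$, in which $S_k\ge s_k$ replaces $S_k>s_k$, and they recommend a geometric mean of the two.

\begin{cor}\label{geo}
In the lattice case, \eqref{tv} also holds for $h^\ell_{\gs}$ and for the probability density proportional to $(h_{\gs}h^\ell_{\gs})^{1/2}$.
\end{cor}

The proof of Theorem \ref{main} rests on two observations. First, \eqref{fd} has no unknown normalizing constant, unlike a Bayesian posterior. It is therefore enough to find its limit at each point $\gmu=\bar\gx+\gz/\sqrt n$. Second, in a NEF a conditional moment generating function equals the unconditional one multiplied by a likelihood ratio of the conditioning statistic. The limits of the covariances in \eqref{fd} thus follow from the behavior of marginal densities at a single point, the observed one.

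The ingredients have precedents. The univariate case of \eqref{fd} is formula (5) of Veronese \& Melilli (2016a), and V\&M also study the conditional laws at parameters within $O(n^{-1/2})$ of the estimate. The tilting identity is familiar from saddlepoint methods; see Barndorff-Nielsen \& Cox (1979) and Pace \& Salvan (1992). Here it plays the role that the formula of Bartlett (1938) plays in the conditional limit theorems of Holst (1981) and Janson (2001). Step 1 of the proof is the classical Fourier argument for local limits (Feller, 1971, Sec.\ XV.5), made uniform in the parameter, and Step 3 ends with the argument of Scheff\'e (1947).

\medskip
\emph{Example} (Trinomial distribution). Let $d=2$, $\gmu=(p_1,p_2)$ and $s_1+s_2<n$. Both steps are binomial, and \eqref{fd} becomes
\[
h_{\gs}(p_1,p_2)\propto p_1^{s_1}p_2^{s_2}(1-p_1-p_2)^{n-s_1-s_2-1}(1-p_1)^{-1}.
\]
For the opposite ordering the last factor is $(1-p_2)^{-1}$. The two densities differ for every $n$, but by Theorem \ref{main} their $L^1$ distance tends to zero almost surely. \st

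\section*{Appendix}

Besides elementary Fourier analysis, we use the continuity theorem for moment generating functions (Curtiss, 1942): if $Ee^{tW_n}\to Ee^{tW}<\infty$ for every real $t$, then $W_n\to W$ in distribution. Taking $t=\pm1$ shows that the $W_n$, for $n$ large, are also uniformly integrable.

\medskip\noindent
\emph{Proof of Theorem \ref{main}.} The assumptions are invariant under permutations of the coordinates, so it suffices to treat \eqref{fd}. By the strong law we may fix an observed sequence with $\bar\gx\to\gmu(\gte_0)$. Put $\gV_0=\gV(\gmu(\gte_0))$ and $\gY=\sqrt n(\bar\gX-\bar\gx)$, whose observed value is $\zero$. We compare $\gY$ with a vector $\gG$ that is N$(\gz,\gV_0)$ under $E_{\gz}$.

Call a sequence $\gte_n$ \emph{$\gz$-local} if $\sqrt n(\gmu(\gte_n)-\bar\gx)\to\gz$. Such a sequence tends to $\gte_0$. For each $\gr\in\R^d$, Taylor's formula shows that $\gte_n+\gr/\sqrt n$ is $(\gz+\gV_0\gr)$-local and that
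\begin{equation}\label{mgf}
\begin{split}
\log E_{\gte_n}e^{\gr\cdot\gY}&=n\{M(\gte_n+\gr/\sqrt n)-M(\gte_n)\}-\sqrt n\,\gr\cdot\bar\gx\\
&\longrightarrow\ \gr\cdot\gz+\tfrac12\,\gr\cdot\gV_0\gr=\log E_{\gz}e^{\gr\cdot\gG}.
\end{split}
\end{equation}
In particular, each linear combination of the components of $\gY$ converges in distribution to that of $\gG$.

\medskip
\emph{Step 1: marginal densities at the observed point.} Fix $1\le j<d$. Let $g_n(\gte)$ and $g(\gz)>0$ be the densities at $\zero$ of $\gY_{[j]}$ and $\gG_{[j]}$. In the lattice case, $g_n(\gte)$ means $n^{j/2}|\det\gB_j|^{-1}\Prob_{\gte}(\gY_{[j]}=\zero)$. We show that
\begin{equation}\label{local}
g_n(\gte_n)\to g(\gz)\quad\mbox{for every $\gz$ and every $\gz$-local sequence $\gte_n$.}
\end{equation}
Let $\chi_{\gte}$ be the characteristic function of $(\gX_1)_{[j]}$. Put $D=\R^j$ in the continuous case and $D=\{\gu:\gB_j^T\gu\in[-\pi,\pi]^j\}$ in the lattice case. Choose $\eps>0$ with $E_{\gte_0}e^{3\eps|\gX_1|}<\infty$. There are constants $c,C>0$ such that, whenever $|\gte-\gte_0|\le\eps$,
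\begin{equation}\label{bounds}
|\chi_{\gte}(\gu)|\le e^{-c\min(|\gu|^2,1)}\quad(\gu\in D),\qquad\quad\int_D|\chi_{\gte}|^2\le C .
\end{equation}

To see this, note that $K^{-1}e^{-\eps|\gx|}\le dP_{\gte}/dP_{\gte_0}\le Ke^{\eps|\gx|}$ for a constant $K$. The lower bound gives $P_{\gte}\ge aQ$, for a fixed $a>0$ and the fixed probability $dQ\propto e^{-\eps|\gx|}dP_{\gte_0}$. Hence $|\chi_{\gte}|\le1-a(1-|\chi_Q|)$. Near $\zero$, $1-|\chi_Q(\gu)|$ is at least a positive multiple of $|\gu|^2$, because $Q$ has nonsingular covariance. On the rest of $D$ it is positive, and so it is bounded away from zero, by compactness or by the Riemann--Lebesgue lemma. This proves the first bound. The second is trivial in the lattice case. If $P_{\gte_0}$ has a bounded density $f$, write $\gx=(\gv,\gw)\in\R^j\times\R^{d-j}$. Plancherel's identity and the Cauchy--Schwarz inequality give
\[
\frac{\int|\chi_{\gte}|^2}{(2\pi)^jK^2}\le\int\Bigl(\int e^{\eps|\gx|}f(\gx)\,d\gw\Bigr)^2d\gv
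\le(\sup f)\,E_{\gte_0}\bigl(e^{3\eps|\gX_1|}\bigr)\int e^{-\eps|\gw|}d\gw<\infty .
\]

For large $n$, Fourier inversion now gives in both cases
\[
g_n(\gte_n)=(2\pi)^{-j}\int_{\sqrt nD}E_{\gte_n}e^{i\gu\cdot\gY_{[j]}}\,d\gu .
\]
(In the continuous case inversion holds at every point, since a convolution of square integrable densities is continuous.) The integrand tends to $E_{\gz}e^{i\gu\cdot\gG_{[j]}}$ and has modulus $|\chi_{\gte_n}(\gu/\sqrt n)|^n$. By \eqref{bounds}, it is dominated by $e^{-c|\gu|^2}$ where $|\gu|\le\sqrt n$, and the rest of the integral is at most $Cn^{j/2}e^{-c(n-2)}\to0$ in modulus. Dominated convergence proves \eqref{local}.

\medskip
\emph{Step 2: tilting.} Let $\gte_n$ be $\gz$-local, fix $k$ and take $j=k-1$, with $g_n=g=1$ if $j=0$. Replacing $\gte_n$ by $\gte_n+\gr/\sqrt n$ multiplies the density of $\gY$ at $\mathbf y$ by $e^{\gr\cdot\mathbf y}/E_{\gte_n}e^{\gr\cdot\gY}$. Replacing $\gz$ by $\gz+\gV_0\gr$ acts in the same way on $\gG$. Integrating, or summing, over $\{\mathbf y:\mathbf y_{[j]}=\zero\}$ gives the two equalities in
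\begin{align*}
E_{\gte_n}(e^{\gr\cdot\gY}\mid\gY_{[j]}=\zero)
&=\frac{g_n(\gte_n+\gr/\sqrt n)}{g_n(\gte_n)}\,E_{\gte_n}e^{\gr\cdot\gY}\\
&\longrightarrow\ \frac{g(\gz+\gV_0\gr)}{g(\gz)}\,E_{\gz}e^{\gr\cdot\gG}
=E_{\gz}(e^{\gr\cdot\gG}\mid\gG_{[j]}=\zero),
\end{align*}
and the limit follows from \eqref{mgf} and \eqref{local}. Let N$(m_k,q_k)$ be the law of $G_k$ given $\gG_{[k-1]}=\zero$. Taking $\gr$ along the $k$-th axis, we see that the conditional laws of $Y_k$ converge to this law and are uniformly integrable. The limit has no atom at $0$, so
\begin{equation}\label{cov}
\Cov_{\gte_n}\bigl(Y_k,\,1\{Y_k>0\}\mid\gY_{[k-1]}=\zero\bigr)\to\int_0^\infty(y-m_k)\,\phi(y;m_k,q_k)\,dy=q_k\,\phi(0;m_k,q_k).
\end{equation}

\medskip
\emph{Step 3: the product.} The fiducial density of $\sqrt n(\gmu-\bar\gx)$ is $\tilde h_n(\gz)=n^{-d/2}h_{\gs}(\bar\gx+\gz/\sqrt n)$. Fix $\gz$ and take $\gte_n=\gte(\bar\gx+\gz/\sqrt n)$, which is defined for large $n$ and is $\gz$-local. Each covariance in \eqref{fd} is $\sqrt n$ times the one in \eqref{cov}. Therefore
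\[
\tilde h_n(\gz)\longrightarrow\frac{\prod_kq_k}{\det\gV_0}\,\prod_{k=1}^d\phi(0;m_k,q_k).
\]
Factoring the density of $\gG$ into conditional densities gives $\prod_k\phi(0;m_k,q_k)=\phi(\zero;\gz,\gV_0)$. The $q_k$ do not depend on $\gz$, and at $\gz=\zero$ this identity reads $\prod_kq_k=\det\gV_0$. Thus $\tilde h_n$ converges pointwise to $\phi_0=\phi(\cdot\,;\zero,\gV_0)$. Since $\int\tilde h_n\le1$, dominated convergence gives
\[
\int|\tilde h_n-\phi_0|\le2\int(\phi_0-\tilde h_n)^+\longrightarrow0 .
\]
For the same reason $\phi(\cdot\,;\zero,\gV(\bar\gx))\to\phi_0$ in $L^1$. The triangle inequality and the substitution $\gmu=\bar\gx+\gz/\sqrt n$ give \eqref{tv}. \st

\noindent
\emph{Proof of Corollary \ref{geo}.} Remark ii) and \eqref{cov} remain true with $\ge$ in place of $>$, which settles the case of $h^\ell_{\gs}$. After rescaling, $(h_{\gs}h^\ell_{\gs})^{1/2}$ also tends pointwise to $\phi_0$. It is at most $(h_{\gs}+h^\ell_{\gs})/2$, so its integral is at most one and the end of Step 3 applies. In particular, its integral tends to one, and normalizing it does not affect \eqref{tv}. \st

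\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Barndorff-Nielsen, O. \& Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. \emph{J. R. Stat. Soc. B} 41, 279--312.
\item Bartlett, M. S. (1938). The characteristic function of a conditional statistic. \emph{J. London Math. Soc.} 13, 62--67.
\item Borgert, J. E. \& Hannig, J. (2024). A Bernstein--von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.
\item Brown, L. D. (1986). \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics.
\item Curtiss, J. H. (1942). A note on the theory of moment generating functions. \emph{Ann. Math. Statist.} 13, 430--433.
\item Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley.
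\item Fisher, R. A. (1930). Inverse probability. \emph{Proc. Cambridge Philos. Soc.} 26, 528--535.
\item Fisher, R. A. (1973). \emph{Statistical Methods and Scientific Inference}, 3rd ed. Hafner.
\item Hannig, J., Iyer, H., Lai, R. C. S. \& Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. \emph{J. Amer. Statist. Assoc.} 111, 1346--1361.
\item Holst, L. (1981). Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9, 818--830.
\item Janson, S. (2001). Moment convergence in conditional limit theorems. \emph{J. Appl. Probab.} 38, 421--437.
\item Pace, L. \& Salvan, A. (1992). A note on conditional cumulants in canonical exponential families. \emph{Scand. J. Statist.} 19, 185--191.
\item Scheff\'e, H. (1947). A useful convergence theorem for probability distributions. \emph{Ann. Math. Statist.} 18, 434--438.
\item Schweder, T. \& Hjort, N. L. (2016). \emph{Confidence, Likelihood, Probability}. Cambridge University Press.
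\item Sonderegger, D. L. \& Hannig, J. (2014). Fiducial theory for free-knot splines. In \emph{Contemporary Developments in Statistical Theory}, 155--189. Springer.
\item Steck, G. P. (1957). Limit theorems for conditional distributions. \emph{Univ. California Publ. Statist.} 2, 237--284.
\item Veronese, P. \& Melilli, E. (2015). Fiducial and confidence distributions for real exponential families. \emph{Scand. J. Statist.} 42, 471--484.
\item Veronese, P. \& Melilli, E. (2016a). Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882.
\item Veronese, P. \& Melilli, E. (2016b). Some asymptotic results for fiducial and confidence distributions. arXiv:1612.04288.
\end{list}}

\end{document}
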